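\documentclass[11pt, leqno]{article}

\usepackage{amsmath, amsthm, amssymb, fullpage, cite}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\head}[1]{\medskip\par\textbf{#1}}

\title{\huge Max-Weight Scheduling with Correlated Traffic:\\ Tail Comparison with Clairvoyant Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider queueing networks whose arrivals and bounded link capacities may be correlated in an arbitrary way, and compare the queue length tails under Max-Weight scheduling with those under any other policy. Each queue has its own weight function, subject to a polynomial growth condition that covers Max-Weight-$\alpha$ and Log-Max-Weight. The benchmark is any policy, possibly clairvoyant, that carries the same traffic plus $\eps>0$ extra units per queue and time slot. First, we prove that on every sample path, and for every level $y$ above a fixed threshold, the largest weight under Max-Weight exceeds $Cy$ at most $C$ times as often as it exceeds $y$ under the benchmark. The constant $C$ does not depend on the traffic. In particular, any power-law tail bounds met by a stationary benchmark are met by a Max-Weight-$\alpha$ policy, queue by queue and up to constant factors. For $\eps=0$, no causal policy has such a guarantee. Then, we turn to networks with fixed capacities and long-range dependent traffic, generated by Poisson sessions with power-law durations. Apart from a critical boundary case, we determine which combinations of queue length moments can be kept finite, and show that Max-Weight-$\alpha$ policies attain all of them. Unlike the case of IID arrivals, it can happen that each of two queues can be made delay stable, but not both.
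\end{abstract}


\section{Introduction}

\par We study scheduling in queueing networks whose traffic is both bursty and correlated over time. When several queues compete for service, a long period of high traffic forces some of them to grow, and the scheduling policy decides which ones. We ask what queue length tails can be achieved simultaneously, and whether achieving them requires a policy that understands, or even predicts, the traffic.

\par The Max-Weight policy of Tassiulas and Ephremides \cite{TE92} answers the analogous question for throughput: it looks only at the current queue lengths, yet it supports every rate vector in the interior of the capacity region. Markakis, Modiano, and Tsitsiklis \cite{MMT11} examined its delay performance under heavy-tailed IID arrivals. They found that a heavy-tailed flow can pass its infinite expected delay on to light-tailed flows. They also showed that the Max-Weight-$\alpha$ policy, which gives queue $f$ the weight $Q_f^{\alpha_f}$, keeps all the moments $E[Q_f^{\alpha_f}]$ finite whenever the arrivals have finite moments of orders $\alpha_f+1$. That condition is needed even for a queue with a server of its own. So, under IID arrivals, Max-Weight-$\alpha$ can give every queue its best moments at once. Measured network traffic, however, is long-range dependent \cite{LTWW94}, and \cite{MMT11} closes by asking for results on correlated traffic.

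\par Subsequent work has sharpened the picture for independent arrivals. Jagannathan \emph{et al.} \cite{JMMT12} computed the tails of two parallel queues under Max-Weight-$\alpha$ and introduced the Log-Max-Weight policy, and Nair \emph{et al.} \cite{NJW16} treated response times. For linear weights, delay stability was related to fluid models in \cite{MMT18}, and a robust version of it was characterized by Sharifnassab and Tsitsiklis \cite{ST21}. Several results dispense with independence, but their conclusions are of a different kind. Max-Weight keeps the queues bounded against adversaries of bounded burstiness \cite{AJS07,LJA12}, and Neely \cite{N10} compares max-weight decisions on arbitrary sample paths with a policy that looks a fixed number of slots ahead. Closest to our first result is the pathwise bound of Sharifnassab \emph{et al.} \cite{STG20}, which controls the distance between the queue vector and a constant-rate fluid solution by the cumulative fluctuation of the arrivals. It needs no spare capacity, but it is limited to linear weights and gives one bound for all the queues. To our knowledge, no earlier result compares the tails of individual queues with those of the best policy under general traffic.

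\par This paper provides such a comparison. Our benchmark may know the entire future, but must carry $\eps>0$ extra units of traffic per queue and slot; this is a form of resource augmentation \cite{KP00}. The \textbf{main contributions} are the following: i) for all weight functions that satisfy a polynomial growth condition, and on every sample path, the empirical tail of the largest weight under Max-Weight is bounded, up to constant factors, by the corresponding tail under the benchmark; ii) as a result, the moment and power-law tail bounds of a stationary benchmark carry over to Max-Weight queue by queue, for suitable weights, and all these policies keep the queue lengths tight under admissible stationary ergodic traffic with only finite means; iii) the comparison fails for every causal policy if $\eps=0$, and it fails for exponential weights; iv) for fixed capacities and Poisson sessions with power-law durations, finitely many linear programs decide whether given queue length moments can be kept finite, unless a certain margin is exactly zero, and Max-Weight-$\alpha$ keeps them finite whenever the answer is positive. The last result involves no extra traffic. The positive results cover both single-hop and multi-hop networks.

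\par Section 2 describes the model, the policies, and the benchmark. Section 3 explains the results through a two-queue example and outlines the main difficulty. Section 4 treats arbitrary traffic, and Section 5 treats long-range dependent sessions. Section 6 discusses limitations and open questions. The appendices collect standard tools and give the full proofs of the two theorems.


\bigskip\section{Model and Problem Formulation}

\par We write $\Re_+$ and $Z_+$ for the nonnegative reals and integers. For a vector $x$, we let $|x|=\max_f|x_f|$ and denote its positive part by $[x]^+$. Vector inequalities are componentwise, and $\one$ is the vector of ones. Time intervals such as $[s,t)$ consist of integers, and $\#$ denotes cardinality.

\par The network has $F$ queues and finitely many links. Each link takes traffic from one queue and delivers it to another queue or to the outside. The network is \textbf{single-hop} if all links lead outside. The link rates that are feasible in slot $t\in Z_+$ form a nonempty compact convex set of nonnegative vectors, which is closed under lowering any rate toward zero. The total rate into a queue, and the total rate out of it, never exceed a constant $b>0$. The \textbf{service set} $\cS(t)\subset[-b,b]^F$ consists of the vectors of net outflows produced by feasible link rates. It is compact and convex, and it contains $0$.

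\par Let $A(t)\in\Re_+^F$ be the exogenous arrivals in slot $t$. We call $\{(A(t),\cS(t));\ t\in Z_+\}$ the \textbf{input}. It can be any sequence, random or not. A \textbf{policy} chooses net departures $D(t)\in\cS(t)$ so that the queue lengths
\begin{equation*}
Q(t+1)=Q(t)+A(t)-D(t),\qquad Q(0)=0,
\end{equation*}
stay nonnegative. It is \textbf{causal} if $D(t)$ depends only on the input up to slot $t$ and on independent randomization. A \textbf{clairvoyant} policy may use the whole input. The model of \cite{MMT11} is the single-hop case with IID arrivals and a fixed service set, generated by the feasible schedules.

\head{Definition 1: (Weight Function)} Let $a\geq1$. A weight function of order $a$ is a continuous, strictly increasing, and unbounded function $w:\Re_+\to\Re_+$, with $w(0)=0$ and
\begin{equation}\label{eq:order}
w(\theta q)\leq\theta^a\,w(q),\qquad\forall\,\theta\geq1,\ q\geq0.
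\end{equation}

\par Examples are $q^\alpha$, for $0<\alpha\leq a$, and $\log(1+q)$. Given weight functions $w_1,\ldots,w_F$, we write $w(Q)=(w_f(Q_f);\ f=1,\ldots,F)$. Policies with queue-dependent weight functions appear already in \cite{ESP05}.

\head{Definition 2: (Max-Weight-$w$)} A Max-Weight-$w$ policy is a policy that satisfies
\begin{equation}\label{eq:mw}
w(Q(t))\cdot D(t)\ \geq\ \max_{s\in\cS(t)}w(Q(t))\cdot s-b\sum_{f=1}^Fw_f(b),\qquad\forall\,t\in Z_+.
\end{equation}
When $w_f(q)=q^{\alpha_f}$ for all $f$, we call it Max-Weight-$\alpha$.

\medskip\par The \textbf{standard rule} selects link rates whose net outflow $s$ attains the maximum in Eq.~\eqref{eq:mw}, and lets each queue transmit as much as its contents $Q_f(t)$ allow. It gives $D_f(t)\geq s_f-b\cdot1_{\{Q_f(t)<b\}}$, so it satisfies Definition 2 however ties are broken. In a multi-hop network this is the Back-Pressure rule with weights $w$. Next, we define the benchmark.

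\head{Definition 3: (Reference)} Let $0<\eps\leq b$. An $\eps$-reference is a sequence $\{R(t);\ t\in Z_+\}$ in $\Re_+^F$ such that, for some $\sigma(t)\in\cS(t)$,
\begin{equation}\label{eq:ref}
R(t+1)\ \geq\ R(t)+A(t)+\eps\one-\sigma(t),\qquad\forall\,t\in Z_+.
\end{equation}

\par The queue lengths of any clairvoyant policy that serves the arrivals $A(t)+\eps\one$, from any initial state, form an $\eps$-reference. The handicap can also be expressed as a loss of speed. In the model of \cite{MMT11}, suppose that $k^*$ schedules suffice to cover all the queues, so that $\one/k^*\in\cS$. By convexity, a policy that serves the original arrivals with departures in $(1-\delta)\cS$ yields a $(\delta/k^*)$-reference.

\head{Definition 4: (Delay Stability)} Queue $f$ is delay stable if $\sup_tE[Q_f(t)]<\infty$.

\medskip\par This is the definition of \cite{ST21}, and it does not presuppose a steady state. In the IID model, finiteness of the steady-state expected queue length and of the expected delay are equivalent; see Lemma 1 of \cite{MMT11}.


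\bigskip\section{Overview of Main Results}

\par Consider two queues that share a server of unit rate. Queue 2 receives Bernoulli traffic of rate $0.4$. Queue 1 receives traffic of mean rate $0.3$, made of sessions that transmit at rate $0.5$ while they last. Session durations are heavy-tailed: a given interval of length $x$ is covered by some session with probability of order $x^{-0.6}$.

\par While one long session is active, the two rates are $0.8$ and $0.4$. The server can keep up with either queue, but not with both. Hence, under every policy, the total backlog is of order $x$ with probability at least of order $x^{-0.6}$, and some queue has infinite expected length. Yet neither queue is doomed by its own traffic. Overloading queue 1 alone takes two long sessions, which has probability of order $x^{-1.2}$. We will see that \textbf{either queue can be made delay stable, but not both}. This trade-off is absent under IID arrivals, where a burst arrives in a single slot. It means that a comparison with isolated queues can no longer certify that a policy is good.

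\par We therefore compare Max-Weight with all other policies directly. Theorem 1 shows that \textbf{the weights select a point on the trade-off, and Max-Weight reaches it whenever a reference does}, up to constants. In the example, the choice $\alpha=(1/2,1)$ makes queue 2 delay stable, and the choice $\alpha=(1,1/2)$ makes queue 1 delay stable. The policy never observes a session or estimates a rate.

\par The proof follows the lag $x(t)=[Q(t)-R(t)]^+$ of Max-Weight behind the reference, a common device in the analysis of online algorithms \cite{IMP11}. The arrivals cancel, so the lag grows at a bounded speed. With linear weights, its Euclidean norm decreases at a constant rate whenever the lag is much larger than $R(t)$. A slot in which the reference is large is then paid back in a bounded number of slots.

\par Unequal weights are the main difficulty. Two queues of the same weight can then have lengths of different orders of magnitude. The usual Lyapunov function is dominated by the long queue, and gives only a weak bound on the short one, which is the queue that we want to protect. Moreover, which queue is the long one can depend on the level. We handle this by induction on the number of queues. At each scale we single out the queue whose weight function is smallest, show that its weight stays nearly bounded, and treat it as a perturbation of a smaller system.


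\bigskip\section{Max-Weight Scheduling with Arbitrary Traffic}

\subsection{The Main Result}

\par\textbf{Theorem 1: (Tail Comparison)} There exists a constant $C\geq1$, depending only on $F$, $a$, and $b/\eps$, with the following property. Consider the network of Section 2 with any input, and weight functions $w_1,\ldots,w_F$ of order $a$. Let $Q$ be the queue lengths under a Max-Weight-$w$ policy, let $R$ be any $\eps$-reference, and let $y\geq y_0=\max_fw_f(3b)$.

\par a) On every sample path, and for every $T\in Z_+$,
\begin{equation*}
\#\Big\{t\leq T:\ \max_fw_f(Q_f(t))>Cy\Big\}\ \leq\ C\cdot\#\Big\{t\leq T:\ \max_fw_f(R_f(t))>y\Big\}.
\end{equation*}

\par b) If $R$ is a stationary random sequence, then
\begin{equation*}
\sup_{t\in Z_+}P\Big(\max_fw_f(Q_f(t))>Cy\Big)\ \leq\ C\cdot P\Big(\max_fw_f(R_f(0))>y\Big).
\end{equation*}

\begin{proof}
(Sketch) Call a slot exceptional if $|w(R(t))|>y$. In all other slots, the lag decreases a separable convex function whenever its own weight is large compared to $y$. We show that such a path can have a weight much larger than $y$ at time $t$ only if the exceptional slots fill a fixed fraction of some interval that ends at $t$. Both claims then follow from a maximal inequality. The complete proof is in Appendices 2 and 3.
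\end{proof}

\par One policy satisfies the theorem for all levels, all horizons, all values of $\eps$, and all references at once. In part (a), the reference can be chosen after the input, $y$, and $T$ are known.


\medskip\subsection{Moments, Tails, and Stability}

\par We state the consequences of Theorem 1 for stationary references, and write $R_f$ for $R_f(0)$.

\head{Corollary 1: (Transfer of Moments and Tails)} Let $R$ be a stationary $\eps$-reference, and consider a Max-Weight-$w$ policy.

\par i) Let $p>0$. If $E[w_f(R_f)^p]<\infty$ for all $f$, then $\sup_tE[w_f(Q_f(t))^p]<\infty$ for all $f$.

\par ii) If $P(R_f>q)=O(1/w_f(q))$ for all $f$, then $\sup_tP(Q_f(t)>q)=O(1/w_f(q))$ for all $f$.

\par iii) If $P(R_f>q)=O(e^{-w_f(q)})$ for all $f$, then $\sup_tP(Q_f(t)>q)=O(e^{-w_f(q)/C})$ for all $f$.

\begin{proof}
Integrating Theorem 1(b) against $py^{p-1}dy$ gives
\begin{equation*}
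E\big[|w(Q(t))|^p\big]\leq C^p\Big(y_0^p+C\,E\big[|w(R(0))|^p\big]\Big),
\end{equation*}
which proves (i). By the union bound, $P(|w(R(0))|>y)$ is $O(1/y)$ in case (ii) and $O(e^{-y})$ in case (iii). Now apply Theorem 1(b) with $y=w_f(q)/C$.
\end{proof}

\par In particular, if a stationary reference has tails $O(q^{-\alpha_f})$, then so does Max-Weight-$\alpha$. The same holds for a wider class of heavy tails.

\head{Corollary 2: (Queue-by-Queue Comparison)} Let $R$ be a stationary $\eps$-reference. Suppose that, for some $c>0$, we have $P(R_f>2q)\geq c\,P(R_f>q)>0$ for all $f$ and all $q\geq0$. Then there exist weight functions $w$ and a constant $C'$ such that, under Max-Weight-$w$,
\begin{equation*}
P(Q_f(t)>q)\leq C'\,P(R_f>q),\qquad\forall\,f,\ t,\ q.
\end{equation*}

\begin{proof}
Let $h_f(q)=1/P(R_f>q)$ and $w_f(q)=(1+q)^{-1}\int_0^qh_f(u)\,du$. The integral lies between $cq\,h_f(q)/2$ and $q\,h_f(q)$. Hence $c\,h_f(q)/4\leq w_f(q)\leq h_f(q)$ for $q\geq1$, and $0<w_f'(q)/w_f(q)\leq2/(cq)$ almost everywhere. So $w_f$ is a weight function of order $2/c$, and Corollary 1(ii) applies.
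\end{proof}

\par Since Theorem 1 bounds probabilities, it remains informative when the weights have infinite expectation.

\head{Corollary 3: (Stability with Finite Means Only)} Suppose that, for some $\sigma(t)\in\cS(t)$, the sequence $\{(A(t),\sigma(t))\}$ is stationary and ergodic, with $E[A_f(0)]<E[\sigma_f(0)]$ for all $f$. Then $\{Q(t);\ t\in Z_+\}$ is tight under every Max-Weight-$w$ policy.

\begin{proof}
Extend the stationary sequence to negative times. For small $\eps$, the Loynes processes (Appendix 1.3) with increments $A_f(t)+\eps-\sigma_f(t)$ are finite, and they form a stationary $\eps$-reference. Let $y\to\infty$ in Theorem 1(b).
\end{proof}

\par Thus, no choice of the $\alpha$-parameters can make the queue lengths of Max-Weight-$\alpha$ lose tightness, even if the moment conditions of \cite{MMT11} fail.

\par The comparison also extends to delays. In a single-hop network with ``First Come, First Served'' queues, let $V_f(t)$ be the smallest $d$ such that all traffic present in queue $f$ at time $t$ has left by time $t+d$. Under general arrivals, Max-Weight may leave a short queue unserved for a long time. A trickle of dummy traffic prevents this.

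\head{Corollary 4: (Delays)} In this setting, suppose that a clairvoyant policy serving $A(t)+\eps\one$ has stationary queue lengths $R$, and let $V^*$ be its delays. Run Max-Weight-$w$ with $\eps/2$ units of dummy traffic added to each queue in each slot. Then, for some constant $C'$, all $f$, and all sufficiently large integers $d$,
\begin{equation*}
\sup_tP(V_f(t)>d)\leq C'\,P\big(|w(V^*(0))|>w_f(d)/C'\big).
\end{equation*}

\begin{proof}
The sequence $R$ is an $(\eps/2)$-reference for the padded input, and $R(0)\leq bV^*(0)$. If $V_f(t)>d$, then the dummy traffic of the slots in $[t,t+d)$ is still waiting at time $t+d$, so $Q_f(t+d)>\eps d/2$. Apply Theorem 1(b) with $y=w_f(\eps d/2)/C$, and use Eq.~\eqref{eq:order} to absorb the factors $b$ and $\eps/2$.
\end{proof}


\medskip\subsection{The Role of the Assumptions}

\par We now show that neither the extra traffic nor the growth condition can simply be dropped.

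\head{Proposition 1: (No Comparison for $\eps=0$)} There exist a single-hop network with four queues and a fixed service set $\cS$, and stationary ergodic arrivals with $2E[A(0)]\in\cS$, with the following properties. A clairvoyant policy has stationary queue lengths with exponentially decaying tails. Under every causal policy, the time average of $\sum_fQ_f(t)$ tends to infinity with probability 1.

\begin{proof}
Let $\cS=\{s\in\Re_+^4:\ s_f+s_{f+1}\leq1,\ f=1,2,3\}$. The arrivals are the stationary version of a sequence of IID cycles. For each cycle, draw $K$ with $P(K=k)=2^{-k}$, $k\geq1$, and set $L=K+\lceil2^K/K^2\rceil$. The cycle lasts $2(K+L)$ slots. In its slot 0, queues 2 and 3 receive $K$ packets each. During its slots $[K,K+L)$, one packet per slot arrives at queue 1 or at queue 4, as decided by a single fair coin. We have $E[L]<\infty$ and $E[KL]=\infty$. Each constraint receives at most $K+L$ packets per cycle, so $2E[A(0)]\in\cS$.

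\par If the coin selects queue 1, the clairvoyant policy empties queue 2 in the first $K$ slots, and then serves queues 1 and 3 together. The other case is symmetric. Its total backlog is at most $2K$, and vanishes after $2K$ slots. So its stationary tail at $q$ is at most $E[2K\cdot1_{\{2K>q\}}]$, which decays exponentially.

\par Under a causal policy, $Q_2+Q_3\geq K$ at the start of slot $K$ of the cycle. With conditional probability $1/2$, given $K$ and the past, the coin selects the neighbor of the longer of these two queues (queue 2, in case of a tie). That pair of queues then holds at least $K/2$ packets for $L$ slots. The backlogs accumulated over successive cycles therefore dominate IID random variables with mean $E[KL]/4=\infty$. The Strong Law of Large Numbers completes the proof.
\end{proof}

\head{Proposition 2: (Exponential Weights)} Let $\theta>0$. There exist a single-hop network with two queues and an input that admits a bounded $(1/2)$-reference, for which the standard rule with weights $e^{\theta q}-1$ produces linearly growing queues.

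\begin{proof}
Let $\cS$ be the convex hull of $(0,0)$, $(4,0)$, $(0,4)$, and $(3,3)$. Fix an even $K$ with $\theta K\geq2\log3$. Queue 1 receives $9K/2$ packets in slot 0. In slots $K,2K,3K,\ldots$, a batch of $5K$ packets arrives alternately at queues 2 and 1. Each queue has rate $5/2$, so $\sigma=(3,3)$ gives a bounded $(1/2)$-reference.

\par If $Q_1-Q_2\geq K/2$, the first weight exceeds three times the second, and the rule selects $(4,0)$. The difference $Q_1-Q_2$ equals $9K/2$ at time 1. So $(4,0)$ is used in slots $1,\ldots,K$, and the difference equals $-9K/2$ at time $K+1$. The pattern repeats with the roles exchanged. In every $K$ slots, $5K$ packets arrive and $4K$ leave.
\end{proof}


\bigskip\section{Long-Range Dependent Traffic}

\par Theorem 1 reduces the analysis of Max-Weight to the construction of a clairvoyant schedule, which is often much easier. We use this to solve a standard model of long-range dependence.

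\par In this section the service set $\cS$ is fixed, and there are $I\geq0$ types of \textbf{sessions}. In each slot $t\in Z$, a Poisson number of type $i$ sessions start, with mean $\nu_i>0$. Each stays active for a number of slots distributed as a positive integer random variable $L_i$, and brings the traffic vector $r_i\in\Re_+^F$ in every active slot. We assume that, for some $\gamma_i>0$,
\begin{equation*}
P(L_i\geq x)=\Theta(x^{-1-\gamma_i}),\qquad x\to\infty.
\end{equation*}
There is also \textbf{background traffic} $A^0(t)\in\Re_+^F$, which is IID over time and has finite mean. The session counts, the durations, and the background process are independent. The vector $A(t)$ is the sum of the session traffic and the background traffic, and $\lambda=E[A(0)]$.

\par The number of active type $i$ sessions has autocovariance of order $k^{-\gamma_i}$ at lag $k$, so it is long-range dependent if $\gamma_i\leq1$. Different queues may be correlated, through $r_i$ or through the components of $A^0(t)$.


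\medskip\subsection{The Attainable Moments}

\par For $n\in Z_+^I$, let
\begin{equation*}
\lambda(n)=\lambda+\sum_{i=1}^In_ir_i.
\end{equation*}
This is the arrival rate over a long interval that is covered by $n_i$ sessions of each type $i$. For an interval of length $x$, that event has probability of order $x^{-\gamma\cdot n}$. This way of pricing a set of long sessions is familiar from the theory of a single fluid queue \cite{BZ05,ZBM04}, and a similar budget for large jumps appears in \cite{ST21}. If queue $f$ is to have a finite moment of order $\alpha_f$, it must be protected from every $n$ with $\gamma\cdot n\leq\alpha_f$.

\head{Definition 5: (Margin)} For $\alpha\in(0,\infty)^F$, let $U_\alpha(n)=\{f:\ \alpha_f\geq\gamma\cdot n\}$. The margin of $\alpha$ is
\begin{equation*}
\Delta(\alpha)=\min_{n:\ U_\alpha(n)\neq\emptyset}\ \ \max_{\sigma\in\cS}\ \ \min_{f\in U_\alpha(n)}\big(\sigma_f-\lambda_f(n)\big).
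\end{equation*}

\par Only finitely many $n$ occur here. For a network with finitely many schedules, $\cS$ is a polytope and each inner problem is a linear program.

\head{Theorem 2: (Attainable Moments)} Consider the network of Section 2 with a fixed service set and the traffic described above. Let $\alpha\in(0,\infty)^F$.

\par a) Suppose that $\Delta(\alpha)>0$ and $E[A_f^0(0)^{\alpha_f+1}]<\infty$ for all $f$. Then, for any $c>0$, Max-Weight with the weights $w_f(q)=q^{c\alpha_f}$ satisfies
\begin{equation*}
\sup_{t\in Z_+}\ \sum_{f=1}^FE[Q_f(t)^{\alpha_f}]<\infty.
\end{equation*}

\par b) Suppose that $\Delta(\alpha)<0$, or that $E[A_f^0(0)^{\alpha_f+1}]=\infty$ for some $f$. Then every policy, causal or clairvoyant, satisfies
\begin{equation*}
\lim_{t\to\infty}\ \sum_{f=1}^FE[Q_f(t)^{\alpha_f}]=\infty.
\end{equation*}

\begin{proof}
(Sketch) A clairvoyant scheduler knows which of the active sessions are long. When their numbers are given by $n$, it serves the queues in $U_\alpha(n)$ faster than $\lambda(n)$ and neglects the others. Queue $f$ is neglected over a substantial part of a long interval only if sessions of total cost greater than $\alpha_f$ are present and very long. This gives a stationary reference with the desired moments, and Corollary 1 proves part (a). In part (b), a negative margin identifies an overload that no schedule can absorb. The complete proof is in Appendix 4.
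\end{proof}

\par If there are no sessions, then $\Delta(\alpha)>0$ just says that the traffic is admissible, and we recover the moment conditions of Theorem 3 and Proposition 5 of \cite{MMT11}. The freedom in $c$ shows that \textbf{only the ratios of the $\alpha$-parameters matter} for this guarantee. The theorem makes no claim about session overloads when $\Delta(\alpha)=0$.

\head{Corollary 5: (Simultaneous Delay Stability)} Let $U$ be a nonempty set of queues. Assume that some $\sigma\in\cS$ has $\sigma_f>\lambda_f$ for all $f$. Assume also that the background traffic has finite second moments on $U$, and finite moments of some order $1+\eta>1$ elsewhere.

\par i) Suppose that, for every $n$ with $\gamma\cdot n\leq1$, some $\sigma\in\cS$ has $\sigma_f>\lambda_f(n)$ for all $f\in U$. Then all queues in $U$ are delay stable under Max-Weight-$\alpha$, with $\alpha_f=1$ on $U$ and $\alpha_f$ sufficiently small elsewhere.

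\par ii) Suppose that, for some $n$ with $\gamma\cdot n\leq1$, no $\sigma\in\cS$ has $\sigma_f\geq\lambda_f(n)$ for all $f\in U$. Then no policy makes all queues in $U$ delay stable.

\begin{proof}
For $f\notin U$, take $\alpha_f$ smaller than $\eta$ and all the $\gamma_i$. For $n\neq0$, the set $U_\alpha(n)$ is then $U$ if $\gamma\cdot n\leq1$, and is empty otherwise. So (i) follows from Theorem 2(a). Part (ii) is Lemma 5 of Appendix 4, with $\beta=1$.
\end{proof}


\medskip\subsection{Examples}

\par\textbf{Example 1: (Two Parallel Queues)} In the system of Section 3, we have $\gamma=0.6$ and $\lambda(n)=(0.3+0.5n,\ 0.4)$. For $n=1$, either queue can be served fast enough, but not both. For $n\geq2$, only queue 2 can. The margin is never zero. Hence, the moments of orders $(\alpha_1,\alpha_2)$ can be kept bounded if and only if
\begin{equation*}
\alpha_1<0.6,\qquad\mbox{or}\qquad\alpha_1<1.2\ \mbox{ and }\ \alpha_2<0.6.
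\end{equation*}
The attainable set is not convex, and Max-Weight-$\alpha$ attains each of its points.

\head{Example 2: (Input-Queued Switch)} Consider a switch with ports of unit rate. Each queue is fed only by its own sessions, which all have rate $r$ and the same exponent $\gamma$. The service set consists of the doubly substochastic matrices. The worst case for a port is that $\lfloor1/\gamma\rfloor$ long sessions all pass through it. By Corollary 5, for admissible mean rates, Max-Weight-$\alpha$ can make a set $U$ of queues delay stable if
\begin{equation*}
\sum_{f\in U:\ f\ \mathrm{uses\ port}\ j}\lambda_f+\Big\lfloor\frac1\gamma\Big\rfloor\,r<1
\end{equation*}
for every port $j$ used by a queue in $U$. If the left-hand side exceeds 1 at some such port, then no policy can.


\bigskip\section{Discussion}

\par Throughput optimality says that Max-Weight supports any rates that another policy supports with room to spare. We have shown that a similar statement holds for tails, up to constants, and without statistical assumptions. Correlations can force a choice between queues. Once that choice is expressed in the weights, a clairvoyant policy with an $\eps$ handicap gains only the constant factors of Theorem 1.

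\par Our proof gives a constant that is doubly exponential in $F$, and we do not know its true growth. For the time average of the sum of the weights, Appendix 3 gives a constant that does not depend on $F$.

\par Three other questions remain open. First, the critical case $\Delta(\alpha)=0$ should depend on fluctuations that the margin does not capture. Second, Corollary 1(iii) loses a constant in the exponent. With linear weights on some queues and logarithmic weights on the others, it preserves exponential tails, but not the exact exponents of the power-law tails. We do not know whether one causal policy can preserve both in general. Third, we prove tightness and bounds that are uniform in time, but not convergence in distribution.


\bigskip\section*{Appendix 1 - Background Material}

\subsection*{1.1 \ \ Weight Functions}

\par We extend a weight function by $w(u)=0$ for $u<0$, and let $W(u)=\int_0^uw(q)\,dq$. The function $W$ is nondecreasing, convex, and continuously differentiable on the real line, and $W(u)=W([u]^+)$.

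\head{Lemma 1:} Let $w$ be a weight function of order $a$, and let $u,r\geq0$. Then:

\par i) $W(u)\geq u\,w(u)/(a+1)$;

\par ii) $w(u+r)\leq2^a\max\{w(u),w(r)\}$;

\par iii) for every $\eta>0$ there is a constant $K=K(a,\eta)$ with $w(u+r)\leq(1+\eta)w(u)+Kw(r)$.

\begin{proof}
Eq.~\eqref{eq:order} gives $w(q)\geq(q/u)^aw(u)$ for $0<q\leq u$, and (i) follows by integration. Part (ii) holds because $u+r\leq2\max\{u,r\}$. For (iii), define $\theta$ by $(1+\theta)^a=1+\eta$. If $r\leq\theta u$, then $w(u+r)\leq(1+\eta)w(u)$. Otherwise, $w(u+r)\leq(1+1/\theta)^aw(r)$.
\end{proof}

\subsection*{1.2 \ \ A Maximal Inequality}

\par The next lemma is the classical one-sided Hardy-Littlewood inequality, together with its ergodic version.

\head{Lemma 2:} Let $B\subset Z_+$ and $C\geq1$. Call $t\in Z_+$ \emph{dense} if $t-s+1\leq C\cdot\#(B\cap[s,t])$ for some $s\in[0,t]$.

\par i) The number of dense times in $[0,T]$ is at most $C\cdot\#(B\cap[0,T])$.

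\par ii) If $B$ is random and its indicator sequence is stationary, then $P(t\mbox{ is dense})\leq C\,P(0\in B)$ for every $t$.

\begin{proof}
Take the last dense time $t\leq T$ and a corresponding interval $[s,t]$. Repeat with the last dense time before $s$, and so on. The intervals obtained are disjoint and cover all dense times in $[0,T]$. Adding their defining inequalities gives (i).

\par Now fix $t$. By stationarity, every $t'\geq t$ is dense, through some $s\in[t'-t,t']$, with probability $P(t\mbox{ is dense})$. So (i) gives $(T-t+1)P(t\mbox{ is dense})\leq C(T+1)P(0\in B)$. Let $T\to\infty$.
\end{proof}

\subsection*{1.3 \ \ Single Queues and Poisson Sums}

\par For a stationary real sequence $\{\xi(t);\ t\in Z\}$, the \textbf{Loynes process} \cite{L62} is
\begin{equation*}
Z[\xi](t)=\sup_{s\leq t}\ \sum_{\tau=s}^{t-1}\xi(\tau),
\end{equation*}
where the empty sum is zero. It is stationary and nonnegative, and $Z[\xi](t+1)=[Z[\xi](t)+\xi(t)]^+$. It is finite with probability 1 if $\xi$ is ergodic with negative mean.

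\par We use the following theorem of Kiefer and Wolfowitz \cite{KW56}; see also Theorem X.2.1 of \cite{A03}. If $\xi$ is IID with finite negative mean, and $p>0$, then $E[Z[\xi](0)^p]<\infty$ if and only if $E[([\xi(0)]^+)^{p+1}]<\infty$.

\head{Lemma 3:} For any $\mu\geq0$ and $\delta>0$, there exists $\theta>0$ with the following property. Let $X$ be a sum of terms in $[0,h]$, given by a function of the points of a Poisson process, with $E[X]\leq\mu T$. Then
\begin{equation*}
P\big(X>(\mu+\delta)T+x\big)\leq\exp\Big(-\frac\theta h\Big(\frac{\delta T}2+x\Big)\Big),\qquad\forall\,x\geq0.
\end{equation*}

\begin{proof}
By convexity, $e^{\theta u/h}-1\leq(e^\theta-1)u/h$ for $u\in[0,h]$. The exponential formula for Poisson sums then gives $\log E[e^{\theta X/h}]\leq(e^\theta-1)\mu T/h$. Choose $\theta$ with $(e^\theta-1)\mu\leq\theta(\mu+\delta/2)$, and apply Markov's inequality.
\end{proof}


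\bigskip\section*{Appendix 2 - Descent Paths}

\par This appendix contains the core of the proof of Theorem 1, and is entirely deterministic. Fix a finite index set $J$ and weight functions $w_f$, $f\in J$, of order $a$. For a sequence $x(t)\in\Re_+^J$, let
\begin{equation*}
m(t)=\max_{f\in J}w_f(x_f(t)),
\end{equation*}
where a maximum over the empty set is zero. For a set $B$ of \emph{exceptional} slots, let $N(s,t)=\#(B\cap[s,t))$.

\head{Definition 6: (Descent Path)} Let $0<\eps\leq1$, and let $y>0$ satisfy $y\geq\max_{f\in J}w_f(1)$. A sequence $x(t)\in\Re_+^J$, $t\in[t_0,t_1]$, is an $(\eps,y,B)$-descent path if, for each $t\in[t_0,t_1)$, there exists $v(t)\in[-1,1]^J$ such that $x(t+1)\leq[x(t)+v(t)]^+$ and
\begin{equation}\label{eq:descent}
\sum_{f\in J}\Big(W_f(x_f(t)+v_f(t))-W_f(x_f(t))\Big)\leq-\eps\,m(t),\qquad\mbox{if }t\notin B\mbox{ and }m(t)>y.
\end{equation}

\head{Lemma 4:} For every $k\in Z_+$ there exists $C_k=C_k(a,\eps)\geq1$ such that every $(\eps,y,B)$-descent path with $\#J=k$ has the following properties.

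\par i) If $m(t_0)\leq y$ and $m(t)>C_ky$, then $t-s\leq C_kN(s,t)$ for some $s\in[t_0,t)$.

\par ii) For any initial state,
\begin{equation*}
\#\{t\in[t_0,t_1]:\ m(t)>C_ky\}\leq C_k\big(N(t_0,t_1)+\lceil|x(t_0)|\rceil\big).
\end{equation*}

\begin{proof}
First, we note that (i) implies (ii), with the same constant. Extend the path backward by $\lceil|x(t_0)|\rceil$ slots, during which it moves in a straight line from 0 to $x(t_0)$, and declare these slots exceptional. The result is a descent path that starts with $m=0$. Take its starting time as the origin. By (i), if $m(t)>C_ky$, then $t-1$ is dense in the sense of Lemma 2. So Lemma 2(i) gives (ii).

\par We prove (i) by induction on $k$, for all $\eps$ simultaneously. For $k=0$ we can take $C_0=1$. Let $k\geq1$, and set $c_1=C_{k-1}(a,\eps/2)$. The constants $c_2,\ldots,c_6$ below depend only on $k$, $a$, and $\eps$. Define
\begin{equation*}
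\phi(r)=\min_{f\in J}w_f(r),\qquad r_0=\max_{f\in J}w_f^{-1}(y).
\end{equation*}
The function $\phi$ is increasing and satisfies Eq.~\eqref{eq:order}. Also, $r_0\geq1$ and $\phi(r_0)=y$. The induction has four steps.

\medskip\underline{Step 1: Deleting a coordinate}

\par Suppose that $u\geq y$, and that some $g\in J$ has $w_g(x_g(t))\leq u$ throughout a subinterval. We claim that the other coordinates form an $(\eps/2,\,2u/\eps,\,B)$-descent path on that subinterval.

\par By convexity, the term of $g$ in Eq.~\eqref{eq:descent} is at least $-w_g(x_g(t))\geq-u$. Let $m'(t)$ be the largest weight over $J\setminus\{g\}$. If $t\notin B$ and $m'(t)>2u/\eps$, then $m(t)\geq m'(t)>y$. So the remaining terms add up to at most $-\eps m'(t)+u\leq-\eps m'(t)/2$, as claimed.

\medskip\underline{Step 2: Estimates at a single scale}

\par Let $r\geq r_0$, and let $[s,s']$ be a subinterval with
\begin{equation}\label{eq:scale}
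|x(s)|\leq r,\qquad N(s,s')\leq r,\qquad m(t)>y,\quad\forall\,t\in[s,s').
\end{equation}
Choose $g\in J$ with $w_g(r)=\phi(r)$. We will show that
\begin{align}
&w_g(x_g(t))\leq c_3\,\phi(r),\qquad\forall\,t\in[s,s'],\label{eq:slow}\\
&\#\{t\in[s,s'):\ m(t)\geq\phi(r/2)\}\leq c_4\,r.\label{eq:count}
\end{align}

\par Define
\begin{equation*}
\rho=\max\Big\{r,\ \max_{t\in[s,s']}x_g(t)\Big\},\qquad u=w_g(\rho),\qquad z=2c_1u/\eps,
\end{equation*}
and note that $z\geq u\geq\phi(r)\geq y$. Delete $g$ as in Step 1, and apply part (ii) of the induction hypothesis on $[s,s']$. Since the weight of $g$ never exceeds $z$, we find that $m(t)>z$ at no more than $c_1(r+\lceil r\rceil)\leq3c_1r$ times in $[s,s']$. Call a slot $t\in[s,s')$ \emph{regular} if $t\notin B$ and $m(t)\leq z$. At most $4c_1r$ slots in $[s,s')$ are not regular.

\par Consider the Lyapunov function with the weights truncated at $z$:
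\begin{equation*}
\Phi(t)=\sum_{f\in J}\int_0^{x_f(t)}\min\{w_f(q),z\}\,dq.
\end{equation*}
We have $\Phi(s)\leq krz$, and $\Phi$ increases by at most $kz$ in any slot. In a regular slot, $\Phi(t)=\sum_fW_f(x_f(t))$, while $\Phi(t+1)\leq\sum_fW_f(x_f(t)+v_f(t))$. So Eq.~\eqref{eq:descent} gives $\Phi(t+1)\leq\Phi(t)-\eps m(t)$. Therefore, for every $t\in[s,s']$,
\begin{equation}\label{eq:energy}
\Phi(t)+\eps\sum_{\tau\in[s,t)\ \mathrm{regular}}m(\tau)\ \leq\ 5kc_1rz\ =\ c_2\,r\,u,
\end{equation}
where $c_2=10kc_1^2/\eps$.

\par If $\rho>r$, then $x_g(t)=\rho$ at some $t\in[s,s']$. Since $w_g(\rho)\leq z$, Lemma 1(i) gives $\Phi(t)\geq W_g(\rho)\geq\rho u/(a+1)$. The unknown $u$ now cancels from Eq.~\eqref{eq:energy}, and we obtain $\rho\leq(a+1)c_2r$. This also holds if $\rho=r$. By Eq.~\eqref{eq:order},
\begin{equation*}
u\leq c_3\,\phi(r),\qquad\mbox{where }c_3=((a+1)c_2)^a,
\end{equation*}
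which proves Eq.~\eqref{eq:slow}.

\par Since $\phi(r/2)\geq2^{-a}\phi(r)$, Eq.~\eqref{eq:energy} also shows that at most $2^ac_2c_3r/\eps$ regular slots have $m(t)\geq\phi(r/2)$. This proves Eq.~\eqref{eq:count}, with $c_4=4c_1+2^ac_2c_3/\eps$.

\medskip\underline{Step 3: Excursions with few exceptional slots}

\par Let $c_5=2^{a+1}c_1c_3/\eps$, and suppose that $m(t_0)\leq y$ and $m(t)>c_5y$. Let $s_0$ be the last time before $t$ with $m(s_0)\leq y$. Then $|x(s_0)|\leq r_0$, so $|x(s_0+1)|\leq2r_0$. Write $N=N(s_0,t)$.

\par Assume that $N\leq2r_0$. Then Eq.~\eqref{eq:scale} holds on $[s_0+1,t]$ with $r=2r_0$. By Eq.~\eqref{eq:slow}, some coordinate $g$ has weight at most $u=2^ac_3y$ on this interval, and the same bound holds at $s_0$. By Step 1, the other coordinates form an $(\eps/2,\,2u/\eps,\,B)$-descent path on $[s_0,t]$. Its largest weight at $s_0$ is at most $2u/\eps$.

\par We have $m(t)>c_5y=c_1\cdot2u/\eps>u$, so the maximum at time $t$ is attained by a coordinate other than $g$. (In particular, this case cannot occur if $k=1$.) Part (i) of the induction hypothesis gives $s\in[s_0,t)$ with $t-s\leq c_1N(s,t)\leq c_5N(s,t)$.

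\medskip\underline{Step 4: Excursions with many exceptional slots}

\par Assume now that $N>2r_0$. We will show that the entire excursion has length $O(N)$. We divide it into epochs, starting from $\tau_1=s_0+1$. Given $\tau_j<t$, set $\rho_j=\max\{r_0,|x(\tau_j)|\}$, and let $\tau_{j+1}$ be the first time $\tau>\tau_j$ at which
\begin{equation*}
\tau=t,\qquad\mbox{or}\qquad N(\tau_j,\tau)=\lfloor\rho_j\rfloor,\qquad\mbox{or}\qquad m(\tau)<\phi(\rho_j/2).
\end{equation*}
Eq.~\eqref{eq:scale} holds on $[\tau_j,\tau_{j+1}]$ with $r=\rho_j$. Every time strictly between the endpoints is counted in Eq.~\eqref{eq:count}. Hence,
\begin{equation}\label{eq:epoch}
\tau_{j+1}-\tau_j\leq c_4\rho_j+1\leq(c_4+1)\rho_j.
\end{equation}

\par Suppose that $\tau_{j+1}<t$. If the second condition ends the epoch, then $N(\tau_j,\tau_{j+1})\geq\rho_j/2$. Also, $\rho_{j+1}\leq(c_4+2)\rho_j$, because each coordinate grows by at most one per slot. If the third condition ends the epoch, then
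\begin{equation*}
\phi(r_0)=y<m(\tau_{j+1})<\phi(\rho_j/2).
\end{equation*}
This forces both $r_0<\rho_j/2$ and $|x(\tau_{j+1})|<\rho_j/2$. So, in either case,
\begin{equation*}
\rho_{j+1}\leq\frac{\rho_j}2+2(c_4+2)\,N(\tau_j,\tau_{j+1}).
\end{equation*}
We add these inequalities, and use $\rho_1\leq2r_0<N$, to get
\begin{equation*}
\sum_j\rho_j\leq2\rho_1+4(c_4+2)N\leq(4c_4+10)N.
\end{equation*}
By Eq.~\eqref{eq:epoch}, $t-s_0\leq c_6N$, where $c_6=1+(c_4+1)(4c_4+10)$. This is also true if $t=s_0+1$ and there are no epochs. So we can take $s=s_0$.

\par Steps 3 and 4 prove (i), with $C_k=\max\{c_5,c_6\}$.
\end{proof}


\bigskip\section*{Appendix 3 - Proof of Theorem 1}

\par Measure traffic in units of $3b$. This replaces $w_f(q)$ by $w_f(3bq)$, which has the same order, and $\eps$ by $\eps/(3b)$. So we may assume that $b=1/3$, $\eps\leq1/3$, and $y\geq\max_fw_f(1)$. Define
\begin{equation*}
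x(t)=[Q(t)-R(t)]^+,\qquad v(t)=\sigma(t)-D(t)-\eps\one,\qquad B=\{t:\ |w(R(t))|>y\},
\end{equation*}
and let $m(t)=|w(x(t))|$. Then $x(0)=0$, $v(t)\in[-1,1]^F$, and $x(t)\leq Q(t)\leq x(t)+R(t)$. Subtracting Eq.~\eqref{eq:ref} from the queue dynamics gives $x(t+1)\leq[x(t)+v(t)]^+$.

\par We show that $x$ is a descent path. Fix a slot, and drop the argument $t$. Since $\sigma\in\cS(t)$, Eq.~\eqref{eq:mw} implies that
\begin{equation}\label{eq:inner}
w(Q)\cdot v\leq-\eps\sum_fw_f(Q_f)+\sum_fw_f(1).
\end{equation}
By the mean value theorem, $W_f(x_f+v_f)-W_f(x_f)=v_fw_f(\xi_f)$ for some $\xi_f$ with $|\xi_f-x_f|\leq1$. Put $u_f=[x_f-1]^+$. Both $[\xi_f]^+$ and $Q_f$ lie between $u_f$ and $u_f+R_f+2$. Lemma 1(iii), with $\eta=\eps/2$, gives
\begin{equation*}
|w_f(\xi_f)-w_f(Q_f)|\leq w_f(u_f+R_f+2)-w_f(u_f)\leq\frac\eps2\,w_f(Q_f)+Kw_f(R_f+2).
\end{equation*}
Combining this with Eq.~\eqref{eq:inner}, we obtain, in every slot,
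\begin{equation}\label{eq:drift}
\sum_f\big(W_f(x_f+v_f)-W_f(x_f)\big)\leq-\frac\eps2\sum_fw_f(Q_f)+(K+1)\sum_fw_f(R_f+2).
\end{equation}

\par If $t\notin B$, then $w_f(R_f+2)\leq3^a\max\{w_f(R_f),w_f(1)\}\leq3^ay$. Moreover, $\sum_fw_f(Q_f)\geq m(t)$. Let $K'=4\cdot3^aF(K+1)/\eps$. If $t\notin B$ and $m(t)>K'y$, then the right-hand side of Eq.~\eqref{eq:drift} is at most $-\eps m(t)/4$. Thus, $x$ is an $(\eps/4,\,K'y,\,B)$-descent path on every interval $[0,T]$.

\par Let $C_F=C_F(a,\eps/4)$ be the constant of Lemma 4, and set $C=2^aC_FK'$. Suppose that $|w(Q(t))|>Cy$. We claim that $t$ is dense in the sense of Lemma 2. If $t\in B$, take $s=t$. Otherwise, Lemma 1(ii) gives $|w(Q(t))|\leq2^a\max\{m(t),y\}$, so that $m(t)>C_FK'y$. By Lemma 4(i), there exists $s\in[0,t)$ with
\begin{equation*}
t-s+1\leq2(t-s)\leq2C_FN(s,t)\leq C\cdot\#(B\cap[s,t]).
\end{equation*}
This proves the claim. Parts (a) and (b) of the theorem follow from parts (i) and (ii) of Lemma 2, respectively. \hfill$\Box$

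\medskip\par The bound mentioned in Section 6 needs only Eq.~\eqref{eq:drift}. Summing it over time, and using $x(0)=0$, gives, in the same units,
\begin{equation*}
\sum_{t\leq T}\sum_fw_f(Q_f(t))\leq\frac{2(K+1)}\eps\sum_{t\leq T}\sum_fw_f(R_f(t)+2).
\end{equation*}


\bigskip\section*{Appendix 4 - Proof of Theorem 2}

\subsection*{4.1 \ \ Proof of Part (a)}

\par Let $\delta=\min\{\Delta(\alpha)/4,\,b,\,1\}$. We construct a stationary $\delta$-reference with $E[R_f^{\alpha_f}]<\infty$ for all $f$. The result then follows from Corollary 1(i), with $p=1/c$.

\medskip\underline{Step 1: The reference}

\par For each $n$ with $U_\alpha(n)\neq\emptyset$, choose $\sigma(n)\in\cS$ with $\sigma_f(n)\geq\lambda_f(n)+4\delta$ for all $f\in U_\alpha(n)$. For all other $n$, let $\sigma(n)=0$. Let $\bar r\geq1$ be an upper bound on the entries of all the vectors $r_i$, and define
\begin{equation*}
K=\max_{n:\ U_\alpha(n)\neq\emptyset}|\lambda(n)|+\bar r+4\delta+b.
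\end{equation*}
Choose $\ell\geq1$ so large that
\begin{equation}\label{eq:cutoff}
\sum_i\nu_i\,E[L_i\cdot1_{\{L_i>\ell\}}]\leq\frac\delta{4K}.
\end{equation}
Call a session \emph{long} if its duration exceeds $\ell$, and \emph{short} otherwise. Let $M(t)\in Z_+^I$ count the long sessions of each type that are active in slot $t$. Let $A^1(t)$ be the traffic of the short sessions. Write $\lambda=\lambda^0+\lambda^1$, where $\lambda^0=E[A^0(0)]$, and note that $E[A^1(0)]\leq\lambda^1$. We have
\begin{equation*}
A(t)=A^0(t)+A^1(t)+\lambda(M(t))-\lambda.
\end{equation*}

\par The reference uses the service vector $\sigma(M(t))$ in slot $t$. Define
\begin{equation*}
Y_f(t)=\big(\lambda_f(M(t))+4\delta+b\big)\cdot1_{\{\gamma\cdot M(t)>\alpha_f\}}.
\end{equation*}
By the choice of $\sigma(n)$, and because $\sigma_f(n)\geq-b$, we have $\lambda_f(M(t))+4\delta-\sigma_f(M(t))\leq Y_f(t)$. It follows that
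\begin{equation*}
A_f(t)+\delta-\sigma_f(M(t))\leq\xi_f^0(t)+\xi_f^1(t)+\xi_f^2(t),
\end{equation*}
where
\begin{equation*}
\xi_f^0=A_f^0-\lambda_f^0-\delta,\qquad\xi_f^1=A_f^1-\lambda_f^1-\delta,\qquad\xi_f^2=Y_f-\delta.
\end{equation*}
Therefore, $R_f=Z[\xi_f^0]+Z[\xi_f^1]+Z[\xi_f^2]$ is stationary and satisfies Eq.~\eqref{eq:ref} with $\eps=\delta$. It remains to show that each of the three terms has a finite moment of order $\alpha_f$.

\par For the first term, this is the Kiefer-Wolfowitz theorem. For the second, a short session contributes at most $\ell\bar r$ to the traffic of queue $f$ in any window. Lemma 3, and a union bound over the window length, show that $Z[\xi_f^1](0)$ has an exponentially decaying tail. The third term is zero if $I=0$, so we assume from now on that $I\geq1$.

\medskip\underline{Step 2: Long sessions in one window}

\par Fix $f$. We claim that, for some $\kappa>\alpha_f$,
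\begin{equation}\label{eq:window}
P\Big(\sum_{t=-T}^{-1}Y_f(t)>\frac{\delta T}2\Big)=O(T^{-\kappa}).
\end{equation}

\par Let $\eta\in(0,1)$. Call a long session \emph{very long} if its duration exceeds $T^{1-\eta}$, and \emph{medium} otherwise. Let $H_i$ be the number of very long sessions of type $i$ that meet the window $[-T,0)$. The $H_i$ are independent Poisson random variables, with
\begin{equation*}
E[H_i]\leq\nu_i\,E\big[(T+L_i)\cdot1_{\{L_i>T^{1-\eta}\}}\big]=O\big(T^{-\gamma_i+\eta(1+\gamma_i)}\big).
\end{equation*}
The set $\{n\in Z_+^I:\ \gamma\cdot n>\alpha_f\}$ has finitely many minimal elements, and $P(H\geq n)\leq\prod_iE[H_i]^{n_i}$. So, if $\eta$ is small enough, then $P(\gamma\cdot H>\alpha_f)=O(T^{-\kappa})$ for some $\kappa>\alpha_f$.

\par Suppose that $\gamma\cdot H\leq\alpha_f$. Let $G(t)$ be the number of medium sessions that are active in a slot $t$ of the window. If $G(t)=0$, then $M(t)\leq H$, and so $Y_f(t)=0$. If $G(t)\geq1$, then
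\begin{equation*}
Y_f(t)\leq\lambda_f(H)+\bar r\,G(t)+4\delta+b\leq K\,G(t).
\end{equation*}
Thus, the sum in Eq.~\eqref{eq:window} is at most $KX$, where $X=\sum_{t=-T}^{-1}G(t)$.

\par Each medium session contributes at most $T^{1-\eta}$ to $X$, and $E[X]\leq\delta T/(4K)$ by Eq.~\eqref{eq:cutoff}. By Lemma 3, $P(KX>\delta T/2)\leq\exp(-c'T^\eta)$ for some $c'>0$. This proves Eq.~\eqref{eq:window}.

\medskip\underline{Step 3: All windows}

\par Let $x\geq1$ be an integer, and let $T_j=2^jx$. If $Z[\xi_f^2](0)>x$, then $\sum_{t=-T}^{-1}Y_f(t)>x+\delta T$ for some $T\geq1$. Take the smallest $j\geq0$ with $T_j\geq T$. Since $Y_f\geq0$ and $\delta\leq1$, the sum over $[-T_j,0)$ exceeds $\delta T_j/2$. By Eq.~\eqref{eq:window},
\begin{equation*}
P\big(Z[\xi_f^2](0)>x\big)=O\Big(\sum_{j\geq0}(2^jx)^{-\kappa}\Big)=O(x^{-\kappa}).
\end{equation*}
Since $\kappa>\alpha_f$, the moment of order $\alpha_f$ is finite. \hfill$\Box$

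\subsection*{4.2 \ \ Proof of Part (b)}

\par\textbf{Lemma 5:} Let $n\in Z_+^I$, and let $U$ be a nonempty set of queues. Suppose that no $\sigma\in\cS$ has $\sigma_f\geq\lambda_f(n)$ for all $f\in U$. If $\beta>0$ and $\beta\geq\gamma\cdot n$, then, under every policy,
\begin{equation*}
\lim_{t\to\infty}E\Big[\max_{f\in U}Q_f(t)^\beta\Big]=\infty.
\end{equation*}

\begin{proof}
The set $\cS$ is compact and convex. By the minimax theorem, there exist $\delta>0$ and a probability vector $p$, supported on $U$, such that $p\cdot s\leq p\cdot\lambda(n)-2\delta$ for all $s\in\cS$. So, for any policy and any integer $x\in[1,t]$,
\begin{equation}\label{eq:lower}
\max_{f\in U}Q_f(t)\geq p\cdot Q(t)\geq\sum_{\tau=t-x}^{t-1}p\cdot A(\tau)-x\big(p\cdot\lambda(n)-2\delta\big).
\end{equation}

\par Let $H_i$ now be the number of type $i$ sessions that are active throughout $[t-x,t)$. These are independent Poisson random variables, with means $\nu_i\sum_{j\geq x}P(L_i\geq j)=\Theta(x^{-\gamma_i})$. Hence, $P(H=n)=\Theta(x^{-\gamma\cdot n})$.

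\par Let $X$ be the contribution of all other sessions, and of the background, to the sum in Eq.~\eqref{eq:lower}. It is independent of $H$. It equals the entire sum when $H=0$, an event whose probability tends to one as $x\to\infty$. The sequence $A$ is stationary and ergodic, being a time-invariant function of an IID sequence. So $P(X\geq(p\cdot\lambda-\delta)x)$ tends to one as $x\to\infty$, and it does not depend on $t$.

\par If $H=n$ and $X\geq(p\cdot\lambda-\delta)x$, then the right-hand side of Eq.~\eqref{eq:lower} is at least $\delta x$. So there exist $c'>0$ and $x_0$, independent of $t$, such that
\begin{equation*}
P\Big(\max_{f\in U}Q_f(t)\geq\delta x\Big)\geq c'x^{-\gamma\cdot n}\geq c'x^{-\beta},\qquad\forall\,x\in[x_0,t].
\end{equation*}
The moment of order $\beta$ is therefore at least a constant multiple of $\sum_{x=x_0}^t1/x$, which diverges.
\end{proof}

\par Suppose that $\Delta(\alpha)<0$. Apply Lemma 5 to a minimizing $n$ in Definition 5, with $U=U_\alpha(n)$ and $\beta=\min_{f\in U}\alpha_f$. The conclusion of part (b) follows, because $\max_{f\in U}Q_f(t)^\beta\leq1+\sum_fQ_f(t)^{\alpha_f}$.

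\par Finally, suppose that $E[A_f^0(0)^{\alpha_f+1}]=\infty$, and let $\xi(t)=A_f^0(t)-b-E[A_f^0(0)]$. Every policy satisfies $Q_f(t+1)\geq[Q_f(t)+\xi(t)]^+$. Hence,
\begin{equation*}
Q_f(t)\geq\max_{0\leq s\leq t}\ \sum_{\tau=s}^{t-1}\xi(\tau).
\end{equation*}
By stationarity and monotone convergence, the moment of order $\alpha_f$ of the right-hand side tends to $E[Z[\xi](0)^{\alpha_f}]$. This is infinite, by the Kiefer-Wolfowitz theorem. \hfill$\Box$


\medskip\begin{thebibliography}{99}

\bibitem{AJS07}
M. Andrews, K. Jung, A. Stolyar (2007). Stability of the max-weight routing and scheduling protocol in dynamic networks and at critical loads. In: Proc. STOC 2007.

\bibitem{A03}
S. Asmussen (2003). Applied Probability and Queues, 2nd edition. Springer.

\bibitem{BZ05}
S. Borst, B. Zwart (2005). Fluid queues with heavy-tailed $M/G/\infty$ input. Mathematics of Operations Research, 30, 852-879.

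\bibitem{ESP05}
A. Eryilmaz, R. Srikant, J. Perkins (2005). Stable scheduling policies for fading wireless channels. IEEE/ACM Transactions on Networking, 13, 411-424.

\bibitem{IMP11}
S. Im, B. Moseley, K. Pruhs (2011). A tutorial on amortized local competitiveness in online scheduling. ACM SIGACT News, 42, 83-97.

\bibitem{JMMT12}
K. Jagannathan, M. Markakis, E. Modiano, J. Tsitsiklis (2012). Queue length asymptotics for generalized max-weight scheduling in the presence of heavy-tailed traffic. IEEE/ACM Transactions on Networking, 20, 1096-1111. arXiv:1007.4286.

\bibitem{KP00}
B. Kalyanasundaram, K. Pruhs (2000). Speed is as powerful as clairvoyance. Journal of the ACM, 47, 617-643.

\bibitem{KW56}
J. Kiefer, J. Wolfowitz (1956). On the characteristics of the general queueing process, with applications to random walk. Annals of Mathematical Statistics, 27, 147-161.

\bibitem{LTWW94}
W. Leland, M. Taqqu, W. Willinger, D. Wilson (1994). On the self-similar nature of Ethernet traffic. IEEE/ACM Transactions on Networking, 2, 1-15.

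\bibitem{LJA12}
S. Lim, K. Jung, M. Andrews (2012). Stability of the max-weight protocol in adversarial wireless networks. arXiv:1201.3066.

\bibitem{L62}
R. Loynes (1962). The stability of a queue with non-independent inter-arrival and service times. Proceedings of the Cambridge Philosophical Society, 58, 497-520.

\bibitem{MMT11}
M. Markakis, E. Modiano, J. Tsitsiklis (2011). Max-Weight scheduling in queueing networks with heavy-tailed traffic. arXiv:1108.0370.

\bibitem{MMT18}
M. Markakis, E. Modiano, J. Tsitsiklis (2018). Delay analysis of the Max-Weight policy under heavy-tailed traffic via fluid approximations. Mathematics of Operations Research, 43, 460-493.

\bibitem{NJW16}
J. Nair, K. Jagannathan, A. Wierman (2016). When heavy-tailed and light-tailed flows compete: the response time tail under generalized max-weight scheduling. IEEE/ACM Transactions on Networking, 24, 982-995.

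\bibitem{N10}
M. Neely (2010). Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960.

\bibitem{ST21}
A. Sharifnassab, J. Tsitsiklis (2021). Jumping fluid models and delay stability of Max-Weight dynamics under heavy-tailed traffic. arXiv:2111.07420.

\bibitem{STG20}
A. Sharifnassab, J. Tsitsiklis, S. J. Golestani (2020). Fluctuation bounds for the Max-Weight policy with applications to state space collapse. Stochastic Systems, 10, 223-250.

\bibitem{TE92}
L. Tassiulas, A. Ephremides (1992). Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. IEEE Transactions on Automatic Control, 37, 1936-1948.

\bibitem{ZBM04}
B. Zwart, S. Borst, M. Mandjes (2004). Exact asymptotics for fluid queues fed by multiple heavy-tailed on-off flows. The Annals of Applied Probability, 14, 903-957.

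\end{thebibliography}
\end{document}
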